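# A short proof of the query-count formula for group-based query learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree can identify the group of an unknown object by asking yes-or-no questions, with a user choosing each question from a suggested list. Bellala, Bhavnani and Scott showed that the expected number of questions equals the entropy of the groups plus an explicit cost summed over the internal nodes. We prove this formula in full generality by computing the mass of one leaf in two ways, taking logarithms, and averaging. The proof uses no induction on subtrees and no property of entropy other than its definition. The same computation covers impure leaves, and the entropy decomposition behind the original proof follows as a consequence.

## 1 Introduction

A responder at the scene of a chemical accident narrows down the cause by checking symptoms one at a time. Each check takes time. It is often enough to learn the class of the chemical, and the responder may prefer to choose among several related symptoms. One would like to know how many checks a given procedure needs on average, and which of its steps are wasteful.

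Bellala, Bhavnani and Scott [1] model this task as group-based query learning. An object $\theta$ is drawn from a finite set $\Theta$ according to a known prior. A query is a subset $q\subseteq\Theta$, and its answer tells whether $\theta\in q$. Objects and queries may both be divided into groups. The main theorem of [1], its Theorem 6, is an exact formula for the expected number of queries made by a decision tree in this model. All four greedy algorithms in that paper are derived from the formula or its special cases.

We give a simpler proof of that theorem, restated below as Theorem 5. The idea is to follow a single run of the tree. Each answer shrinks the mass of the surviving objects by some factor, and the mass of the survivors in the true group by another. At the leaf the two masses coincide. The logarithm of this equality is already the formula, before averaging.

Sections 2 to 4 state the results in order of increasing generality. The proof of the main theorem is in Appendix I.1 and depends only on the definitions.

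### 1.1 Prior and related work

The proof in [1] is an induction on subtrees. It rests on a lemma that decomposes both the expected depth and the group entropy at a split, the latter by expanding it into six sums and regrouping them. The induction then carries the user's selection probabilities through the tree. A journal version appeared as [2]; our numbering and comparisons refer to [1]. In [3], the same authors recover the case without query groups by applying L'Hôpital's rule to a formula involving Rényi entropy.

Two classical lines of work also lead to the formula. The first concerns mutual information in decision trees, studied by Sethi and Sarvarayudu [4] and Goodman and Smyth [5]. The weighted entropy decreases at the internal nodes telescope. Mahler [6, Corollary 7.9] gives a recent statement, and Sutera et al. [7] collect the decreases along individual paths. This replaces the induction in [1] but leaves its lemma to be proved. Each decrease in the entropy of the *group* must still be converted into entropies of the *answer*, by the symmetry of mutual information, and the expected depth must be written as a sum over nodes.

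The second is Massey's theory of rooted trees with probabilities [8, 9], summarized in [10]. One can apply its leaf entropy lemma to the prior and to the prior conditioned on each group. One then subtracts using the chain rule, splits off and cancels the entropy of the user's choices, and adds the path length lemma. Our proof needs none of these entropy identities, and the entropy of the user's choices never appears in it.

The devices we do use are old. Telescoping along a path and then collecting terms by node is the leaf-average node-sum interchange of Rueppel and Massey [9], particularly as proved by Hirschler and Woess [11, Lemma 2.7]. This is the closest earlier argument. Our identity for one run is a form of Bayes' rule, or of the additivity of pointwise mutual information [12, Chapter 2]. Chan and Cotterell [13, Appendix C.2] similarly unroll the posterior of the true class, in a setting where all members of a class answer alike. Our contribution is to apply these devices to the two surviving masses, which removes every intermediate lemma. We have not found this proof of the theorem in the literature.

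### 1.2 Notation

Let $\Pi$ be the prior on $\Theta$. A decision tree is finite and rooted, with internal nodes $\mathcal I$ and leaves $\mathcal L$. For a node $a$, let $\Theta_a$ be the set of objects consistent with the answers leading to $a$, and let $\pi_a=\Pi(\Theta_a)$ be its mass. Asking $q$ at $a$ leads to a child with object set $\Theta_a\cap q$ or $\Theta_a\setminus q$, whichever contains $\theta$. A *run* is the resulting passage from the root to a leaf, and $K$ is the number of queries it makes. Until Section 4, each internal node carries a single query.

Logarithms are to base 2. The entropy of a probability vector is $H(x_1,\dots,x_n)=-\sum_j x_j\log x_j$, and $H(\rho)$ abbreviates $H(\rho,1-\rho)$. Terms of weight zero are omitted from all sums.

## 2 Object identification

In the basic problem, the tree must determine $\theta$ itself. The cost of a split then depends only on how balanced it is.

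**Definition 1** ([1]). The *reduction factor* of a query $q$ at a node $a$ is
$$
\rho_a(q)=\frac{\max\{\Pi(\Theta_a\cap q),\ \Pi(\Theta_a\setminus q)\}}{\pi_a}.
$$
We write $\rho_a$ when $a$ carries a single query.

**Theorem 1** ([1, Theorem 1]). *If no leaf contains more than one object, then*
$$
\mathbb E[K]=H(\Pi)+\sum_{a\in\mathcal I}\pi_a\,[1-H(\rho_a)].
$$

*Proof.* Apply Theorem 2 below with one object in each group, so that every $\rho_a^i$ equals 1. ∎

Since $K$ counts the internal nodes visited, $\mathbb E[K]=\sum_{a\in\mathcal I}\pi_a$. The theorem therefore also says that $H(\Pi)$ is $\mathbb E[K]$ times the $\pi_a$-weighted average of $H(\rho_a)$, which is the second form given in [1].

## 3 Group identification

Now let $\Theta$ be partitioned into groups $\Theta^1,\dots,\Theta^m$. Put
$$
\pi^i=\Pi(\Theta^i),\qquad \Pi_{\mathbf y}=(\pi^1,\dots,\pi^m),\qquad \Theta_a^i=\Theta_a\cap\Theta^i,\qquad \pi_a^i=\Pi(\Theta_a^i).
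$$
A tree *identifies the group* if the objects at each leaf all lie in one group.

**Definition 2** ([1]). The *group reduction factor* of a query $q$ for group $i$ at a node $a$ is
$$
\rho_a^i(q)=\frac{\max\{\Pi(\Theta_a^i\cap q),\ \Pi(\Theta_a^i\setminus q)\}}{\pi_a^i},
$$
and the *cost* of $q$ at $a$ is
$$
C_a(q)=1-H(\rho_a(q))+\sum_{i=1}^m\frac{\pi_a^i}{\pi_a}H(\rho_a^i(q)).
$$
Again we drop $q$ when $a$ carries a single query.

**Theorem 2** ([1, Theorem 2]). *If the tree identifies the group, then*
$$
\mathbb E[K]=H(\Pi_{\mathbf y})+\sum_{a\in\mathcal I}\pi_aC_a .
$$

*Proof.* Apply Theorem 5 below with one query offered at each node. ∎

A query is thus penalized for splitting the surviving mass unevenly, and also for separating objects of the same group.

### 3.1 Connection to impurity-based splitting

The leaves of a classification tree may contain several groups. The mixing at a node is measured by its entropy impurity $I_a=H(\pi_a^1/\pi_a,\dots,\pi_a^m/\pi_a)$.

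**Theorem 3** ([1, Theorem 3]). *For any tree, whether or not it identifies the group,*
$$
\mathbb E[K]=H(\Pi_{\mathbf y})+\sum_{a\in\mathcal I}\pi_aC_a-\sum_{a\in\mathcal L}\pi_aI_a .
$$

*Proof.* See Appendix I.2. ∎

**Theorem 4** ([1, Theorem 4]). *If a query splits a node $a$ of positive mass into children $l$ and $r$, then*
$$
I_a-\frac{\pi_l}{\pi_a}I_l-\frac{\pi_r}{\pi_a}I_r=1-C_a .
$$
*Hence the queries of least cost are exactly those that decrease the impurity most.*

*Proof.* See Appendix I.3. ∎

This identity is the entropy decomposition that [1] establishes first and then feeds into its inductions. Here it comes last, and nothing else depends on it.

## 4 Group identification under group queries

Finally, let each internal node $a$ offer a group of queries. The user selects query $q$ from it with probability $p_a(q)$, whichever object in $\Theta_a$ is the true one. The node has a child for each selectable query and each answer. In [1], $p_a$ is a fixed distribution on the offered group, renormalized after the queries already answered are removed. We allow any distribution at each node.

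Let $\tilde p_a$ be the product of the selection probabilities on the path from the root to $a$. A run reaches $a$ exactly when $\theta\in\Theta_a$ and the user makes the selections on that path. The model therefore says that
$$
\Pr(\theta=x\text{ and the run asks }q\text{ at }a)=
\begin{cases}\Pi(x)\,\tilde p_a\,p_a(q),&x\in\Theta_a,\\ 0,&x\notin\Theta_a.\end{cases}
\tag{1}
$$

**Theorem 5** (main theorem; [1, Theorem 6]). *If a tree with group queries identifies the group, then*
$$
\mathbb E[K]=H(\Pi_{\mathbf y})+\sum_{a\in\mathcal I}\tilde p_a\pi_a\left\{1-\sum_{q}p_a(q)\left[H(\rho_a(q))-\sum_{i=1}^m\frac{\pi_a^i}{\pi_a}H(\rho_a^i(q))\right]\right\}.
\tag{2}
$$

*Proof.* See Appendix I.1. ∎

The expression in braces is the average cost $\sum_q p_a(q)C_a(q)$, which is nonnegative. Hence $\mathbb E[K]\ge H(\Pi_{\mathbf y})$, with equality exactly when $\rho_a(q)=1/2$ and $\rho_a^i(q)=1$ in all terms of positive weight. With one object in each group, the sum over $i$ vanishes and (2) becomes the formula for object identification under group queries [1, Theorem 5].

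## 5 Conclusions and future work

All six theorems of [1] follow from comparing two telescoping products along one run. The comparison gives somewhat more than the formula for the mean, since identity (4) below holds on every run whose object has positive prior mass, however the queries were selected. The model of the user enters only in the averaging. The identity may therefore be useful for studying users whose choices depend on the unknown object, such as a responder who reports the most visible symptom first.

## Appendix I - Proofs

### I.1 Proof of Theorem 5

Let $Y$ be the group of $\theta$, and let $a_0,\dots,a_K$ be the nodes of the run. For $1\le t\le K$, put
$$
u_t=\frac{\pi_{a_t}}{\pi_{a_{t-1}}},\qquad v_t=\frac{\pi^Y_{a_t}}{\pi^Y_{a_{t-1}}}.
$$
These are the fractions of the surviving mass, overall and within the true group, that the $t$-th answer retains. Each mass involved is at least $\Pi(\theta)$, which is positive with probability one.

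Every object at the leaf $a_K$ lies in group $Y$, so the mass of that leaf can be computed in two ways:
$$
u_1\cdots u_K\;=\;\pi_{a_K}\;=\;\pi^Y_{a_K}\;=\;\pi^Y\,v_1\cdots v_K .
\tag{3}
$$
Taking logarithms and adding $K$ to both sides gives
$$
K=-\log\pi^Y+\sum_{t=1}^K\bigl(1+\log u_t-\log v_t\bigr).
\tag{4}
$$

Now take expectations. The term $-\log\pi^Y$ has mean $H(\Pi_{\mathbf y})$. Collect the other terms according to the node $a$ and the query $q$ asked there; the node determines the step $t$. By (1), the run asks $q$ at $a$ with probability $\tilde p_a\pi_a\,p_a(q)$, and given this event, $\theta$ follows the prior conditioned on $\Theta_a$. Under this conditioning:

- The two answers have probabilities $\rho_a(q)$ and $1-\rho_a(q)$, and $u_t$ is the probability of the one received. So $-\log u_t$ has mean $H(\rho_a(q))$.
- Given also $Y=i$, which has probability $\pi_a^i/\pi_a$, the two answers have probabilities $\rho_a^i(q)$ and $1-\rho_a^i(q)$, and $v_t$ is the probability of the one received. So $-\log v_t$ then has mean $H(\rho_a^i(q))$.

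The pair $(a,q)$ therefore contributes $\tilde p_a\pi_a\,p_a(q)\,C_a(q)$ to the mean of (4). Summing over all pairs gives (2). ∎

### I.2 Proof of Theorem 3

The hypothesis on the leaves was used only for the middle equality in (3). Without it, the right side of (4) acquires the extra term $\log(\pi^Y_{a_K}/\pi_{a_K})$. The run ends at leaf $a$ with probability $\pi_a$, and given this, $Y=i$ with probability $\pi_a^i/\pi_a$. The extra term thus has mean $-\sum_{a\in\mathcal L}\pi_aI_a$. The other terms are averaged as before. ∎

### I.3 Proof of Theorem 4

Apply Theorem 3 to the tree consisting of this one split, with the prior conditioned on $\Theta_a$. Conditioning changes neither the cost nor the impurities, and $K=1$. Hence
$$
1=I_a+C_a-\frac{\pi_l}{\pi_a}I_l-\frac{\pi_r}{\pi_a}I_r ,
$$
which is the stated identity. ∎
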